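\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dH}{\dot{\mathbb{H}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}

\title{Sobolev Gradient Ascent for Wasserstein Barycenters:\\
A Convergence Proof without First Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the global convergence rate of Sobolev gradient ascent (SGA) for the Wasserstein barycenter, the main theorem of Kim, Zhou, Zhu and Chen. The original proof shows that the dual functional is concave, computes its first variation from a differentiability theorem for the $c$-transform, and then appeals to the theory of subgradient methods. We need neither the concavity nor the first variation. The rate follows by inserting the minimizer of one $c$-transform into another and expanding a square. Under the original hypotheses, we recover the bound for the constant step size and halve the bound for the annealing step size. A separate example shows that the first bound is sharp, and that the initial point has to be counted when the best iterate is selected.
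\end{abstract}

\section{Introduction}

Optimal transport (OT) provides a way to average probability distributions that respects the geometry of the underlying space. Given distributions $\mu_1,\ldots,\mu_m$ and positive weights $\alpha_1,\ldots,\alpha_m$ with sum one, a Wasserstein barycenter \citep{AC11} is a solution of
\begin{equation}\label{eq:primal}
\min_{\nu}\ \sum_{i=1}^m \frac{\alpha_i}{2}W_2^2(\mu_i,\nu),
\end{equation}
where $W_2$ is the quadratic Wasserstein distance. \citet{KZZC26} solve Problem~(\ref{eq:primal}) by running gradient ascent on an unconstrained dual functional in the Sobolev space $\dH^1$. Their main result, Theorem~6 of that paper, bounds the dual error after $T$ steps of this Sobolev gradient ascent (SGA) algorithm by $O(1/\sqrt T)$ for a constant step size and by $O(\ln T/\sqrt T)$ for an annealing step size. These are the rates of nonsmooth optimization, which suggests that the proof should not have to differentiate the objective. We give such a proof.

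\subsection{Literature review}

The dual of Problem~(\ref{eq:primal}), written with $m$ potentials under one linear constraint, goes back to \citet{CE10} and \citet{AC11}. \citet{COO15} maximized it numerically by nonsmooth optimization, and \citet{SCSJ17} obtained an $O(1/\sqrt T)$ rate for a stochastic subgradient method when the barycenter has a fixed finite support. The $\dH^1$ geometry used by SGA comes from the back-and-forth method of \citet{JL20}.

The only proof of the SGA theorem that we know is the original one, which relies on the first variation formula in \citet[Proposition~2.9]{Gan04}. First variations also underlie the later work of \citet{JZ26} on signed barycenters and of \citet{GK26} on a mollified two-marginal ascent in continuous time. \citet[Remark~3.8]{LZC26} bound the error of a barycenter estimator built from the SGA iterates, under further assumptions on the densities and the optimal potentials.

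Both ideas in our proof are classical. Reading a supergradient off a minimizer is the basic device of Lagrangian relaxation \citep{HK71}. In OT with a finite target it is used by \citet{AHA98}, by \citet[proof of Theorem~1.1]{KMT19} and by \citet[Proposition~6.2]{Pey25}, and Lemma~\ref{lem:compare} below is the same inequality on a continuous domain. The telescoping of squared distances is the standard analysis of the subgradient method of Shor and Polyak; see \citet[Theorem~3.2.2]{Nes04}. It is also the last step of \citet{KZZC26}.

\subsection{Contribution and limitation}

Our contribution is the observation that these two ideas already prove the whole theorem. Before it reaches the subgradient estimate, the proof in \citet{KZZC26} takes four steps:
\begin{itemize}
\item[(a)] it proves that the dual functional is jointly concave (their Lemma~3);
\item[(b)] it quotes the derivative of the $c$-transform with respect to the potential, together with a uniform bound on the difference quotients (their Lemma~8);
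\item[(c)] it differentiates under the integral sign, one potential at a time (their Lemma~5);
\item[(d)] it combines concavity with these derivatives into a tangent inequality.
\end{itemize}
We replace all four by the fact that a minimum is at most the value at any given point. The potentials are never perturbed and no limit is taken. The complete proof, including the subgradient estimate, is in Subsections~\ref{app:lemma} and~\ref{app:theorem}. It uses no result from OT theory. The theorems of Rademacher and Riesz enter only to define the objects in the statement.

Like the original, our theorem assumes that the iterates are continuous and that the ascent directions are bounded in $\dH^1$. We do not verify these hypotheses. One point in the original statement also needs care. Its output is described as the best solution found, but the accompanying formula compares it only with iterates $1,\ldots,T$. We take the best of iterates $0,\ldots,T$, which fits both descriptions. Subsection~\ref{sec:initial} settles the other reading, in which the initial point is excluded. The stated annealing bound then still holds for every $T\geqslant2$ but can fail for $T=1$, and the stated constant-step bound can fail for every $T$. The counterexamples play no part in the convergence proof.

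\subsection{Notations}

Throughout, $\Omega\subset\R^d$ is compact and convex with nonempty interior, and $c(x,y)=\|x-y\|_2^2/2$. The pushforward of $\mu$ by a map $S$ is $S_\#\mu$. The $c$-transform of $f$ is $f^c(x)=\inf_{y\in\Omega}\{c(x,y)-f(y)\}$, and real-valued functions of this form are called $c$-concave. They are Lipschitz, being infima of functions with a common Lipschitz constant. By Rademacher's theorem a Lipschitz function is differentiable almost everywhere, so $T_{f^c}=\mathrm{id}-\nabla f^c$ is defined almost everywhere on $\Omega$.

We write $\langle f,h\rangle_{\dH^1}=\int_\Omega\nabla f\cdot\nabla h\dd x$. This form ignores additive constants and makes the mean-zero functions of finite norm into a Hilbert space $\dH^1$. For a signed measure $\rho$ of total mass zero, $\|\rho\|_{\dH^{-1}}$ is the norm of the functional $\phi\mapsto\int\phi\dd\rho$ on the dense subspace of continuous functions in $\dH^1$. When this norm is finite, the weak Neumann solution $g=(-\Delta)^{-1}\rho\in\dH^1$ is by definition the Riesz representative of the functional. Thus
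\begin{equation}\label{eq:riesz}
\|g\|_{\dH^1}=\|\rho\|_{\dH^{-1}},\qquad
\langle g,\phi\rangle_{\dH^1}=\int_\Omega\phi\dd\rho
\quad\text{for all }\phi\in C(\Omega)\text{ with }\|\phi\|_{\dH^1}<\infty.
\end{equation}
For tuples $\vf=(f_1,\ldots,f_{m-1})$ and $\vh=(h_1,\ldots,h_{m-1})$ we set $\langle\vf,\vh\rangle=\sum_{i=1}^{m-1}\langle f_i,h_i\rangle_{\dH^1}$ and $\|\vf\|^2=\langle\vf,\vf\rangle$.

\section{Preliminary: comparing two $c$-transforms}

The following inequality is all that we need to know about the $c$-transform.

\begin{lemma}[Comparison inequality]\label{lem:compare}
Let $f,h\in C(\Omega)$, and let $\mu$ be an absolutely continuous probability measure on $\Omega$. For almost every $x$, the minimizer of $y\mapsto c(x,y)-f(y)$ over $\Omega$ is $T_{f^c}(x)$. Moreover,
\[
\int_\Omega(h^c-f^c)\dd\mu\leqslant\int_\Omega(f-h)\dd[(T_{f^c})_\#\mu].
\]
\end{lemma}

\section{Wasserstein barycenter computation}

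Given a tuple $\vf=(f_1,\ldots,f_{m-1})$ of continuous functions, define a last potential $f_m$ by
\begin{equation}\label{eq:balance}
\sum_{i=1}^m\alpha_if_i=0.
\end{equation}
It is called $f_{\mathrm{mix}}$ in \citet{KZZC26}. The dual problem is to maximize
\[
\D(\vf)=\sum_{i=1}^m\alpha_i\int_\Omega f_i^c\dd\mu_i
\]
over all continuous tuples.

\subsection{Convergence of Sobolev gradient ascent}

Put $\nu_i=(T_{f_i^c})_\#\mu_i$ for $1\leqslant i\leqslant m$. Algorithm~\ref{alg:sga} moves from $\vf$ in the direction $\vg(\vf)$ with components
\begin{equation}\label{eq:direction}
g_i(\vf)=(-\Delta)^{-1}\big(\alpha_i(\nu_m-\nu_i)\big),\qquad 1\leqslant i\leqslant m-1.
\end{equation}
By (\ref{eq:riesz}), $\|\vg(\vf)\|^2=\sum_{i=1}^{m-1}\alpha_i^2\|\nu_i-\nu_m\|_{\dH^{-1}}^2$.

\begin{algorithm}[ht]
\caption{SGA for the barycenter \citep[Algorithm~3]{KZZC26}}\label{alg:sga}
\begin{algorithmic}
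\State Choose a continuous tuple $\vf^{(0)}$;
\For{$t=1,\ldots,T$}
\State $\vf^{(t)}=\vf^{(t-1)}+\eta_{t-1}\,\vg(\vf^{(t-1)})$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem: convergence rate of SGA]\label{thm:main}
Let $\mu_1,\ldots,\mu_m$ be absolutely continuous probability measures on $\Omega$, and suppose that the iterates of Algorithm~\ref{alg:sga} are continuous. Let $\tilde\vf$ be any continuous maximizer of $\D$, for instance any $c$-concave one. Let
\[
R=\|\vf^{(0)}-\tilde\vf\|,\qquad M\geqslant\max_{1\leqslant t\leqslant T}\|\vg(\vf^{(t-1)})\|,
\]
where $R<\infty$ and $0<M<\infty$ so that the step sizes below are defined. Let $\vf^{(\mathrm{best})}$ maximize $\D$ among $\vf^{(0)},\ldots,\vf^{(T)}$.
\begin{itemize}
\item[(i)] \textbf{Constant step size.} If $\eta_{t-1}=R/(M\sqrt T)$, then
\[
\D(\tilde\vf)-\D(\vf^{(\mathrm{best})})\leqslant\frac{MR}{\sqrt T}.
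\]
\item[(ii)] \textbf{Annealing step size.} If $\eta_{t-1}=R/(M\sqrt t)$, then
\[
\D(\tilde\vf)-\D(\vf^{(\mathrm{best})})\leqslant MR\,\frac{\ln T+2}{2\sqrt T}.
\]
\end{itemize}
The same bounds hold for the mean of the errors $\eps_t=\D(\tilde\vf)-\D(\vf^{(t)})$ over $0\leqslant t\leqslant T-1$.
\end{theorem}

Taking $M$ equal to the maximum gives Theorem~6 of \citet{KZZC26}, with the bound in (ii) divided by two.

\begin{remark}
Formula (\ref{eq:direction}) is the explicit update of \citet{KZZC26}, who derive it as the $\dH^1$-gradient of $\D$. A reader who prefers to define SGA through the gradient does not need their derivation. Apply inequality (\ref{eq:support}) below to $\vh=\vf+s\vu$, divide by $s$, and let $s\to0$ from each side. This shows that a Gateaux derivative of $\D$ in the direction $\vu$ can only be $\langle\vg(\vf),\vu\rangle$.
\end{remark}

\begin{remark}
Absolute continuity and the quadratic cost serve only to express the minimizer as $T_{f^c}(x)$. If $T_{f^c}$ is replaced by any Borel selection of minimizers, the proof applies to arbitrary marginals and any continuous cost. It also applies on a finite connected grid, with the graph Laplacian in place of $\Delta$. There $\D$ is piecewise affine and need not have a first variation.
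\end{remark}

\subsection{Sharpness and the role of the initial point}\label{sec:initial}

Suppose that only $\vf^{(1)},\ldots,\vf^{(T)}$ may be returned. Since $\eps_0\geqslant0$, for $T\geqslant2$ we have
\[
\min_{1\leqslant t\leqslant T}\eps_t\leqslant\frac{T}{T-1}\cdot\frac1T\sum_{t=0}^{T-1}\eps_t .
\]
Hence both bounds of Theorem~\ref{thm:main} survive with the factor $T/(T-1)\leqslant2$. In particular, the original annealing bound $MR(\ln T+2)/\sqrt T$ holds unchanged for $T\geqslant2$. In every remaining case, excluding the initial point makes the original bound false.

\begin{proposition}[The initial point is needed]\label{prop:initial}
Each of the following occurs for an instance of Theorem~\ref{thm:main} with $d=1$, $m=2$, a $c$-concave maximizer $\tilde\vf$, and $M=\max_{1\leqslant t\leqslant T}\|\vg(\vf^{(t-1)})\|$.
\begin{itemize}
\item[(i)] For any given $T\geqslant1$ and $\delta>0$, the constant step size yields $\eps_t>MR/\sqrt T$ for all $1\leqslant t\leqslant T$, and $\eps_0>(1-\delta)MR/\sqrt T$. In particular, the constant in Theorem~\ref{thm:main}(i) is sharp.
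\item[(ii)] For $T=1$, where the two step sizes agree, $\eps_1>2MR$.
\end{itemize}
\end{proposition}

\appendix

\section{Technical Details}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:lemma}

Almost every $x\in\Omega$ is an interior point at which $f^c$ is differentiable. Fix such an $x$, and let $y\in\Omega$ minimize $c(x,\cdot)-f$, which is possible by compactness. The function $z\mapsto c(z,y)-f(y)-f^c(z)$ is nonnegative and vanishes at $x$. Its gradient there, $x-y-\nabla f^c(x)$, is therefore zero, so $y=T_{f^c}(x)$. Using the same $y$ in the infimum that defines $h^c(x)$ gives
\[
h^c(x)\leqslant c(x,y)-h(y)=f^c(x)+(f-h)(T_{f^c}(x)).
\]
Integrate with respect to $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

Let $\vf,\vh$ be continuous tuples with $\|\vg(\vf)\|$ and $\|\vh-\vf\|$ finite. Lemma~\ref{lem:compare}, (\ref{eq:balance}) and (\ref{eq:riesz}), in this order, give
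\begin{equation}\label{eq:support}
\begin{aligned}
\D(\vh)-\D(\vf)&\leqslant\sum_{i=1}^m\alpha_i\int_\Omega(f_i-h_i)\dd\nu_i\\
&=\sum_{i=1}^{m-1}\alpha_i\int_\Omega(h_i-f_i)\dd[\nu_m-\nu_i]
=\langle\vg(\vf),\vh-\vf\rangle.
\end{aligned}
\end{equation}
Take $\vh=\tilde\vf$ and $\vf=\vf^{(t)}$ with $0\leqslant t<T$. The required norms are finite because $R$ and $M$ are. If $R=0$, the iterates do not move and (\ref{eq:support}) gives $\eps_t=0$, so assume $R>0$. Expanding the square $\|\vf^{(t+1)}-\tilde\vf\|^2$, we obtain
\[
2\eta_t\eps_t\leqslant2\eta_t\langle\vg(\vf^{(t)}),\tilde\vf-\vf^{(t)}\rangle
\leqslant\|\vf^{(t)}-\tilde\vf\|^2-\|\vf^{(t+1)}-\tilde\vf\|^2+M^2\eta_t^2 .
\]
In both cases $\eps_t\geqslant0$ and $\eta_t\geqslant R/(M\sqrt T)$, so summing over $t$ yields
\[
\frac{2R}{M\sqrt T}\sum_{t=0}^{T-1}\eps_t\leqslant R^2+M^2\sum_{t=0}^{T-1}\eta_t^2 .
\]
The right side equals $2R^2$ in case (i), and $R^2(1+\sum_{t=1}^T1/t)\leqslant R^2(\ln T+2)$ in case (ii). Dividing by $2R\sqrt T/M$ gives the stated bounds for the mean error. The error of $\vf^{(\mathrm{best})}$ is at most this mean. \qed

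\subsection{Proof of Proposition~\ref{prop:initial}}

In both examples $\alpha_1=\alpha_2=1/2$ and $\mu_1=\mu_2=\mu$. There is a single free potential $f$, and
\[
\D(f)=\frac12\int_\Omega\big(f^c+(-f)^c\big)\dd\mu .
\]
Choosing $y=x$ in both transforms shows that $\D\leqslant0=\D(0)$. Hence $\eps_t=-\D(f^{(t)})$.

\medskip
(i) We start from a steep zigzag, in which each step nearly flattens one leg and makes the next one slightly taller. Fix $T$ and a small $a>0$, and put
\[
a_t=a+ta^2,\qquad\theta_t=1+a^2-a_t\qquad(0\leqslant t\leqslant T).
\]
Let $\Omega$ consist of adjacent closed intervals $J_0,P_1,J_1,\ldots,P_T,J_T$, listed from left to right, with
\[
|P_t|=a_t\quad(1\leqslant t\leqslant T),\qquad|J_0|=1-a_1,\qquad|J_t|=1-a_t-a_{t+1}\quad(1\leqslant t<T).
\]
Set $P_0=\emptyset$. Then $I_t=P_t\cup J_t\cup P_{t+1}$ has length one for $0\leqslant t<T$. For small $a$ we have $\sum_{t<T}\theta_t^2/|J_t|=T-a+O(a^2)<T$, so we can choose $|J_T|$ to make $\sum_{t\leqslant T}\theta_t^2/|J_t|=T$.

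Let $\phi_0$ be continuous, constant on each $P_t$, and affine on each $J_t$ with increment $(-1)^t\theta_t$. Then $\|\phi_0\|_{\dH^1}^2=T$. For $t<T$, let $\psi_t\in\dH^1$ have derivative $\mathbf 1_{I_t}$, and define
\[
\phi_{t+1}=\phi_t-(-1)^t\psi_t .
\]
Consecutive corrections have opposite slopes on $I_{s-1}\cap I_s=P_s$. Therefore $\phi_t$ is constant on every $P_s$ with $s\neq t$. It is strictly monotone, in alternating directions, on the legs $J_0,\ldots,J_{t-1},\,P_t\cup J_t,\,J_{t+1},\ldots,J_T$, whose heights satisfy
\[
\theta_0-|J_0|<\cdots<\theta_{t-1}-|J_{t-1}|<H_t,\qquad H_t>\theta_{t+1}>\cdots>\theta_T .
\]
Here $\theta_0-|J_0|=2a^2$ and $\theta_s-|J_s|=a^2+a_{s+1}$ for $1\leqslant s<T$. The leg $P_t\cup J_t$ has height $H_0=\theta_0$ for $t=0$, and $H_t=a_t+\theta_t=1+a^2$ for $t\geqslant1$. The heights decrease strictly on both sides of this leg, so $\max\phi_t-\min\phi_t=H_t$. For the same reason, when $t<T$, the function $(-1)^t\phi_t$ is minimal only at the left endpoint of $I_t$ and maximal exactly on $P_{t+1}$.

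Let $\mu$ be uniform on $J_T$, and take $\tilde f=0$ and $f^{(0)}=\lambda\phi_0$ with $\lambda$ large. A continuous piecewise affine function $\phi$ on $\Omega$ satisfies $\max\phi-\phi(y)\geqslant\kappa\operatorname{dist}(y,\arg\max\phi)$ for some $\kappa>0$, while $c(x,\cdot)$ is $|\Omega|$-Lipschitz. Once $\lambda\kappa>|\Omega|$, the minimizers of $c(x,\cdot)-\lambda\phi$ are thus the points of $\arg\max\phi$ nearest to $x$. For $x\in J_T$ and $t<T$, this is the right endpoint of $I_t$ if $\phi=(-1)^t\phi_t$, and the left endpoint if $\phi=-(-1)^t\phi_t$. The two pushforwards are the Dirac masses at these endpoints, so (\ref{eq:riesz}) and (\ref{eq:direction}) give
\[
g(\lambda\phi_t)=-\tfrac12(-1)^t\psi_t,\qquad\|g(\lambda\phi_t)\|=\tfrac12\qquad(0\leqslant t<T).
\]
With $M=1/2$ and $R=\lambda\sqrt T$, the constant step size is $2\lambda$. By induction $f^{(t)}=\lambda\phi_t$ for all $t\leqslant T$, and $M$ is indeed the maximum along the trajectory. Finally, choosing $y$ to be a maximizer of $f^{(t)}$ in the first transform and a minimizer in the second gives
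\[
\eps_t\geqslant\frac{\lambda H_t-|\Omega|^2}{2}=\Big(H_t-\frac{|\Omega|^2}{\lambda}\Big)\frac{MR}{\sqrt T}.
\]
Since $H_0>1-a$ and $H_t>1$ for $t\geqslant1$, the claim follows by fixing a small $a<\delta$ and then taking $\lambda$ large.

\medskip
(ii) Let $\Omega=[-1,2]$, let $\mu$ be uniform on $[0,1]$, and let $\tilde f(y)=\max(y-1,0)^2/2$. This is the $c$-transform of the function equal to $0$ on $[-1,1]$ and to $-1$ elsewhere, so it is $c$-concave. For $x\in[0,1]$ we have $0\leqslant\tilde f\leqslant c(x,\cdot)$, whence $(\pm\tilde f)^c(x)=0$. Thus $\tilde f$ is a maximizer.

Start from $f^{(0)}(y)=by$ with $0<b<1$. For $x\in[0,1]$ the two minimizers are $x\pm b$, so $g=g(f^{(0)})$ has derivative
\[
g'(y)=-\tfrac12\,\big|[y-b,y+b]\cap[0,1]\big| .
\]
As $b\to0$ we have $g'/b\to-\mathbf 1_{[0,1]}$ in $L^2$, $M=\|g\|\to0$, and $R\to\|\tilde f\|=1/\sqrt3$. Hence $f^{(1)}=f^{(0)}+Rg/\|g\|$ converges uniformly to a function $f_*$ with slope $-1/\sqrt3$ on $(0,1)$. For $x\in(0,1)$, the point $y=x$ is not critical for $c(x,\cdot)-f_*$, so $f_*^c(x)<-f_*(x)$. It follows that $\D(f_*)<0$. Since $\D$ is continuous in the uniform norm, $\eps_1\to-\D(f_*)>0$, whereas $2MR\to0$. \qed

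\end{document}
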